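# Lower Bounds for Zone Merging in Parametric Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zone merging replaces two zones by their union whenever that union is convex. It adds no unreachable valuations and has inclusion checking as a special case, so it looks like a safe way to shrink the state space of a Parametric Timed Game. We show that it is not safe when done on the fly, with successors computed from the merged zones. With one clock and one parameter, merging can turn $N$ zones per location into $2^{N/2}$, which is optimal up to the constant in the exponent. With two bounded clocks and one parameter, a single merge step can rule out termination under every further convex abstraction, in a game that inclusion solves with seven symbolic states. Our main result needs no parameters. For timed automata with five clocks and diagonal guards, it is undecidable whether breadth-first exploration with inclusion checking and exhaustive merging, without extrapolation, terminates. This holds even when inclusion alone is known to stop with at most nine zones per location. Finally, testing each new zone against the union of the stored zones ensures that merging never stores more states than inclusion.

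## 1 Introduction

Symbolic algorithms for real-time systems depend on reductions that keep the number of zones manageable. Timed automata (TA) [1] model such systems with clocks, and Parametric Timed Automata (PTA) [2] leave some timing constants unknown. Timed Games [14] divide the transitions between a controller and an environment. Parametric Timed Games (PTG) [13] have both features. They are solved by exploring zones forward and propagating winning valuations backward [8].

Dahlsen-Jensen, Petrucci and van de Pol [9] recently equipped this algorithm with a family of abstractions. The hull and location-based abstractions add unreachable valuations. Inclusion and merging do not, and on the strength of their experiments the authors recommend merging as a dependable choice. Since every inclusion step is a merge step, one might hope to add a performance guarantee to their results: merging does at least as well as inclusion, or at least terminates whenever inclusion does.

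We show that no such guarantee holds. The successor of a merged zone may be covered by the stored zones together, yet be contained in none of them. It is then treated as new, and the same can happen to its own successors. This effect is strong enough to simulate counter machines.

**Contributions.** All results concern on-the-fly exploration without extrapolation, as defined in Sec. 2.

1. *A tight exponential bound* (Thm. 1). If the unreduced graph has at most $N$ zones per location, merging stores fewer than $2^N$ per location. Acyclic games with one clock and one parameter attain $2^{N/2}$.
2. *An irreversible merge step* (Thm. 2). We give a game with two bounded clocks and one parameter that inclusion solves with seven states. Once two particular zones are merged, no choice of convex over-approximations makes the solver terminate.
3. *Undecidability without parameters* (Thm. 3). Termination of exhaustive merging on top of inclusion checking is undecidable for five-clock TA with diagonal guards, even when inclusion alone stores at most nine zones per location. When it terminates, its memory use has no computable bound.
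4. *A safe variant* (Thm. 4). With a union-based inclusion test, merging keeps no more zones than inclusion in any layer.

**Related work.** Inclusion and extrapolation are standard abstractions for TA [11]. Merging was proposed for TA by David [10], applied to interleavings in [7], and carried over to PTA in [3]. The closest earlier work is by André, Marinho, Petrucci and van de Pol [4], whose layered algorithm is adopted in [9]. They give a PTA on which merging terminates and inclusion does not, and observe that the outcome depends on the order of merges. We establish the opposite separation, for every order. They also ask about merging triples; the lower bounds in Thms. 1 and 2 hold for merges of any arity. We know of no earlier bound on how much worse than inclusion merging can be.

Herbreteau and Tran [12] show that the search order can change the cost of inclusion checking exponentially. Here the order is always breadth-first. Monniaux [16, 17] proves that the existence of convex polyhedral invariants is undecidable, most recently for programs with linear arithmetic. Those results concern over-approximation in models that already simulate counter machines. Thm. 3 concerns an exact reduction in a model with decidable reachability. The parabola in Thm. 1 is a standard device, also used in [16]. The union-based test is known from clock difference diagrams [6]; we claim only the comparison in Thm. 4.

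**Outline.** Sec. 2 defines the explorations. Sec. 3 proves the two parametric lower bounds, and Sec. 4 proves undecidability. Sec. 5 presents the safe variant, and Sec. 6 concludes.

## 2 Preliminaries

A *valuation* assigns non-negative values to clocks and parameters. Guards and invariants are conjunctions of constraints $x\sim e$, $x-y\sim e$ and $e\sim 0$. Here $x,y$ are clocks, $e$ is an affine term over the parameters, and ${\sim}\in\{<,\le,=,\ge,>\}$. Constraints $x-y\sim e$ are called *diagonal*. We regard *zones* as convex polyhedra of valuations.

**Definition 1 (PTG).** A PTG has finitely many clocks, parameters, locations and transitions, an initial location, a set of target locations, and an invariant $\mathit{Inv}(\ell)$ for each location $\ell$. A transition $t=(\ell,g,Y,\ell')$ has a guard $g$ and a set $Y$ of clocks to reset. It is either controllable or uncontrollable.

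All transitions in our constructions are controllable.

### 2.1 Symbolic semantics

A *symbolic state* is a location together with a non-empty zone. We write $Z^\nearrow$ for the closure of $Z$ under delays. The *successor* of $Z$ by $t$ is
$$\mathit{Post}_t(Z)=\big((Z\cap g)[Y:=0]\cap \mathit{Inv}(\ell')\big)^{\nearrow}\cap \mathit{Inv}(\ell').$$
This operator distributes over unions. Empty successors are ignored, and zones are only compared at the same location.

The initial symbolic state is obtained by letting time pass from the valuations with all clocks zero. Applying $\mathit{Post}$ along a path from it gives a *canonical zone*. These zones form the *canonical zone graph*. We write $R_i$ for the set of concrete states reachable with at most $i$ transitions.

**Definition 2 (closed and exact sets).** A set $S$ of symbolic states is *closed* if the initial symbolic state, and each successor of a member of $S$, is contained in some member of $S$. It is *exact* if its zones contain only reachable valuations.

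The solver of [8, 9] links each successor to a stored state containing it and propagates winning valuations along these links. Without uncontrollable transitions, this works as follows. All valuations of target states are marked. An *update* of a state marks those of its valuations from which a delay and a transition lead to a marked valuation of a linked state. The solver terminates when the stored set is closed and no update marks anything new.

### 2.2 On-the-fly exploration

A *merge step* replaces two zones by their union, provided that the union is convex.

**Definition 3 (layered exploration).** The set $S_0$ consists of the initial symbolic state. Layer $i+1$ computes the successors of the states in $S_i$. It *discards* those contained in a state of $S_i$ and *keeps* the others. It then forms $S_{i+1}$ from $S_i$ and the kept successors in one of three ways:

- **Inc** takes all of them.
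- **DInc** takes those that are maximal under inclusion.
- **Mrg** applies merge steps, in any order, until none is possible.

The members of the sets $S_i$ are *stored*. The exploration *stops* when a layer keeps nothing, and the sequence $(S_i)$ is constant from then on.

Our statements about Mrg hold for every order of merge steps.

**Lemma 1.** In each of these explorations:

1. Every zone of $S_i$ is a union of canonical zones of paths of length at most $i$, and $\bigcup S_i=R_i$.
2. A zone that has been kept or stored remains contained in a stored zone forever.
3. The exploration stops if and only if it keeps finitely many distinct zones. The final set is then closed and exact.

*Proof.* Item 1 follows by induction, because $\mathit{Post}$ distributes over unions. For item 2, a zone is only ever replaced by a superset. Hence no zone is kept in two different layers, which gives the equivalence in item 3. Closure is the stopping condition, and exactness follows from item 1. ∎

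*Remark 1.* In [9] the reduced graph is formally a quotient of the canonical graph. A quotient cannot be larger than the original, but it presupposes that the original has been explored. The implementation instead adopts the layered algorithm of [4], which computes the successors of merged zones. Mrg is that algorithm with an inclusion test on new zones and exhaustive merging among all stored zones.

## 3 Lower Bounds for Zone Merging

### 3.1 Finite zone graphs

When the canonical graph is finite, merging terminates. It can nevertheless behave like a subset construction.

**Theorem 1 (exponential blow-up).**

1. If the canonical graph has at most $N$ zones per location, then Mrg stops and stores fewer than $2^N$ zones per location.
2. For each $n\ge1$ there is an acyclic PTG with one clock, one parameter, $n+2$ locations and $3n$ transitions whose canonical graph has at most $2n$ zones per location, while Mrg ends with at least $2^n$ zones at one location.

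*Proof.* Item 1 follows from Lemma 1.

For item 2, let $T_a(p)=2ap-a^2=p^2-(p-a)^2$. The game has an initial location and locations $\ell_0,\dots,\ell_n$, with no resets or invariants. For $j=1,\dots,n$, put $J_j=[3j-3,3j]$ and add three transitions:

- One leads from the initial location to $\ell_0$, with guard $p\in J_j\wedge x\ge T_{3j-3}(p)\wedge x\ge T_{3j}(p)$.
- Two lead from $\ell_{j-1}$ to $\ell_j$, with guards $x\ge T_{3j-2}(p)$ and $x\ge T_{3j-1}(p)$.

Let $A_0=\{0,3,\dots,3n\}$. For an interval $J$ and a finite set $A\supseteq A_0$, define
$$Z(J,A)=\{(p,x)\mid p\in J,\ x\ge \max_{a\in A}T_a(p)\}=\{(p,x)\mid p\in J,\ x\ge p^2-\operatorname{dist}(p,A)^2\}.$$
The canonical zones at $\ell_i$ are the sets $Z(J_j,A)$, where $A$ consists of $A_0$ and one of $3k-2,3k-1$ for each $k\le i$. Both endpoints of $J_j$ belong to $A$, so this zone depends only on $j$ and $A\cap J_j$. There are thus at most two zones for each $j$.

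In its first layer, Mrg obtains the zones $Z(J_j,A_0)$. A union of these is convex exactly when their intervals are consecutive. They are therefore merged into $Z([0,3n],A_0)$. By closure, each of the $2^n$ descendants $Z([0,3n],A)$ of this zone at $\ell_n$ lies in a zone of the final set.

Consider two different choices $A$ and $A'$. Up to symmetry, there is $a=3j-2$ with $a+1\notin A$ and $a\notin A'$. The first zone contains $(a+1,(a+1)^2-1)$ and the second contains $(a,a^2-1)$. The midpoint of these points has $p=a+\frac12$ and $x=p^2-\frac34$. Every path to $\ell_n$ imposes $x\ge T_a(p)$ or $x\ge T_{a+1}(p)$, and for this $p$ both mean $x\ge p^2-\frac14$. The midpoint is unreachable, so no zone of an exact set contains two of the descendants. ∎

After the first layer, the proof uses only closure and exactness. No later choice of exact steps can avoid the blow-up.

### 3.2 Loss of termination

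With one clock the canonical graph is finite [5], so Mrg stops. Two clocks suffice for divergence.

*Example 1.* Consider a TA with initial location $\ell_0$ and four transitions:

- $\ell_0\to\ell_1$ resets $y$.
- $\ell_1\to\ell_2$ has guard $x\ge3$.
- $\ell_0\to\ell_2$ has guard $1\le x\le2$ and resets $y$.
- $\ell_2\to\ell_2$ has guard $y=1$ and resets $y$.

Write $[a,b]$ for the zone $a\le x-y\le b$. At $\ell_2$, Inc stores $[1,2]$, $[2,3]$ and $U=\{x\ge3,\ y\le x\}$. It then stops, since $U$ contains $[3,4]$ and its own successor.

The union of $U$ with $[a,b]$ is not convex for $a\in\{1,2\}$, because the segment from $(3,3)$ to $(a,0)$ immediately leaves both sets. So Mrg stores $U$ and $[1,3]$. Whenever it stores $[1,b]$, it keeps the successor $[2,b+1]$ and forms $[1,b+1]$. It never stops.

In this example one can recover by ceasing to merge, or by extrapolation. In the next game the clocks are bounded, and one merge step cannot be recovered from.

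The game $G$ has clocks $x,y$, parameter $p$, initial location $\ell_0$ and target $\ell_5$. Every invariant is $1\le p\le3\wedge x\le4\wedge y\le2$.

| Transition | Guard | Reset |
|---|---|---|
| $\ell_0\to\ell_1$ | $p\le2$ | |
| $\ell_0\to\ell_1$ | $p\ge2$ | |
| $\ell_1\to\ell_2$ | $x=1$ | $y$ |
| $\ell_0\to\ell_2$ | $p\ge2\wedge x\le1$ | $y$ |
| $\ell_0\to\ell_2$ | $p\le2\wedge x\ge1$ | $y$ |
| $\ell_2\to\ell_3$ | $x=p$ | $x$ |
| $\ell_3\to\ell_2$ | $y=2$ | $y$ |
| $\ell_2\to\ell_4$ | $p<2\wedge x<1$ | $x,y$ |
| $\ell_4\to\ell_4$ | $x=p$ | $x$ |
| $\ell_4\to\ell_4$ | $y=1$ | $y$ |
| $\ell_4\to\ell_5$ | $x=p\wedge y=1$ | |

There are two canonical zones at $\ell_1$. They appear in the first layer, and their union is convex.

**Theorem 2 (irreversible merge step).**

1. With Inc or DInc, the solver terminates on $G$ with seven symbolic states.
2. Let $S$ be a finite closed set in which one zone contains both canonical zones at $\ell_1$. Then $S$ is not exact, and backward propagation on $S$ does not terminate.

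*Proof.* Describe valuations at $\ell_2$ by $u=p-2$ and $w=1-(x-y)$, with $y$ ranging over $[0,2]$. The cycle through $\ell_3$ resets $x$ when $y=1+u+w$. It is therefore enabled exactly when $|u+w|\le1$, and it maps $(u,w)$ to $(u,w+u)$.

The two transitions from $\ell_0$ to $\ell_2$ produce the squares $[0,1]^2$ and $[-1,0]^2$. The cycle maps each square into itself. Each canonical zone at $\ell_1$ leads to an edge of one square. The guard towards $\ell_4$ requires $u<0<w$, so it is never enabled. Inc and DInc thus store one zone at $\ell_0$ and two at each of $\ell_1,\ell_2,\ell_3$. Nothing is marked, which proves item 1.

For item 2, the union of the two zones at $\ell_1$ leads to the segment $w=0$, $|u|\le1$. After $k\ge1$ cycles this becomes
$$L_k=\{(u,ku)\mid |u|\le1/k\}.$$
By closure, each $L_k$ lies in a zone of $S$. Since $S$ is finite, some zone contains both $L_j$ and $L_k$ with $1\le j<k$. For every rational $\varepsilon\in(1/k,1/j)$, this zone contains the midpoint of $(1/k,1)$ and $(-\varepsilon,-j\varepsilon)$. The midpoint satisfies $u<0<w$, so $S$ is not exact.

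With $y=0$, these midpoints enable the transition to $\ell_4$. The linked state at $\ell_4$ therefore contains the valuation $z_p$ with $x=y=0$ for infinitely many rational $p$. From each such $z_p$ the target is reachable: take both loops until the first common multiple of $p$ and $1$. By closure, this run can be followed along the links of $S$. At a fixed point of the propagation, backward induction along the run shows that $z_p$ is marked.

After $s$ updates, however, every marked valuation reaches the target within $s$ transitions. For $z_p$ this requires $mp=n$ for some integers $1\le m,n\le s$, which holds for only finitely many $p$. So no fixed point is reached. ∎

*Remark 2.* Merging, the location-based abstraction and all hull variants of [9] put the two zones at $\ell_1$ into one state. The canonical graph is infinite, since it contains both halves of every $L_k$. Hence, of the ten configurations of [9] run on the fly, only Inc and DInc terminate on $G$. Following merge steps by hull steps, a combination suggested in [9], fails as well.

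## 4 Undecidability of Termination

We now remove the parameters and simulate a two-counter machine. Its counters are encoded in the ages of two pairs of clocks. A TA cannot subtract a constant from an unbounded clock, but an exploration can achieve the same effect. It merges the current zone with an adjacent zone of slightly different age, and then cuts off the original with a guard.

The automaton supplies adjacent zones at all ages. Those that find no partner are absorbed by large stored zones, which we call masks. Since merging is exact, halting cannot be signalled by reaching a new location. It is signalled by assembling already reachable valuations into one large zone, which absorbs the infinite supply.

### 4.1 Geometry

The clocks are $y$ and the two pairs $(x_1,x_2)$ and $(x_3,x_4)$. The *position* of a pair $(x,x')$ is the point $(x-y,x'-y)$. Delays do not change positions.

An *orientation* declares one pair *old* and the other *young*. At a location with an orientation, we write $a$ for the position of the old pair and $b$ for that of the young pair. A set of non-negative points $(a,b)$ stands for all valuations with these positions and any $y\ge0$. Its projections onto $a$ and $b$ are its *old* and *young projections*.

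Define three *strips* in the plane:
$$\Sigma_1=\{0\le q_1-q_2\le1\},\qquad \Sigma_2=\{1\le q_1-q_2\le3\},\qquad \Sigma_3=\{3\le q_1-q_2\le4\}.$$
Truncate them at different heights:
$$K_1=\Sigma_1\cap\{q_2\ge0\},\qquad K_2=\Sigma_2\cap\{q_2\ge1\},\qquad K_3=\Sigma_3\cap\{q_2\ge0\},$$
$$K=(\Sigma_1\cup\Sigma_2\cup\Sigma_3)\cap\{q_2\ge2\}.$$
For a planar set $X$, write $X^+=X+(6,6)$.

**Definition 4 (masks and wide zones).** The nine *masks* $U_{\alpha\beta}$, for $\alpha,\beta\in\{1,2,3\}$, and the zone $F$ are
$$U_{\alpha\beta}=\{(a,b)\in K_\alpha^+\times K_\beta\mid a_2\ge b_1\},\qquad F=\{(a,b)\in K^+\times K\mid a_2\ge b_1+2\}.$$
A zone is *wide* if it is contained in $F$ but in no mask.

Equivalently, a zone contained in $F$ is wide if at least one of its two projections lies in no single strip.

**Definition 5 (cells and blocks).** Let $H=[3,6]\times[2,3]$ and $V=[5,6]\times[2,5]$. The *cells* are
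$$C_0=H\cap\Sigma_1,\quad C_1=H\cap\Sigma_2,\quad C_2=H\cap\Sigma_3,\quad C_3=V\cap\Sigma_2,\quad C_{i+4}=C_i+(2,2).$$
Put $D_i=C_i\cup C_{i+1}$. A *block* is a product $D_i\times D_j$, and its *type* is $(i\bmod4,\ j\bmod4)$.

The cells form a staircase along the diagonal.

**Lemma 2 (geometry).**

1. Each $D_i$ is a zone contained in $K$ and in no single strip. Its two cells are its intersections with two adjacent strips, which depend only on $i\bmod4$. Distinct blocks of the same type are disjoint.
2. No two distinct sets $K_\alpha$ have a convex union. If $B\subseteq K$ and $K_\alpha\cup B$ is convex, then $B\subseteq K_\alpha$.
3. A mask cannot be merged with another mask or with a wide zone.

*Proof.* (1) Both $H\cap\Sigma_3$ and $V\cap\Sigma_3$ are the triangle with vertices $(5,2),(6,2),(6,3)$. The triangle $V\cap\Sigma_1$ has vertices $(5,4),(5,5),(6,5)$, so it equals $C_4$. Thus $D_0$ and $D_1$ are intersections of $H$ with two adjacent strips, and $D_2$ and $D_3$ are such intersections of $V$. Each of $H$ and $V$ is disjoint from its translates by non-zero multiples of $(2,2)$.

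(2) Suppose that $q\in B$ lies outside $\Sigma_\alpha$. Join $q$ to the corner of $K_\alpha$ on the side of the strip facing $q$. Just after that corner, the segment is outside $\Sigma_\alpha$ and below height $2$. It has therefore left $K_\alpha\cup B$. The same argument, with height $1$, applies to $K_1\cup K_2$ and $K_3\cup K_2$. The set $K_1\cup K_3$ is disconnected.

(3) The projections of $U_{\alpha\beta}$ are exactly $K_\alpha^+$ and $K_\beta$. Indeed, $K_\beta$ has a point with $b_1\le3$, while $a_2$ is at least $6$ and unbounded on $K_\alpha^+$. Projections of convex sets are convex, so item 2 rules out merging two masks. It also shows that if $Z\subseteq F$ can be merged with $U_{\alpha\beta}$, then $Z\subseteq K_\alpha^+\times K_\beta$. In that case $Z\subseteq U_{\alpha\beta}$. ∎

### 4.2 The automaton

There are no invariants. Locations are connected in three ways.

- A **filter** is a transition with only diagonal constraints and no reset. It preserves the orientation and intersects a zone with its guard.
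- A **tick** is a self-loop with guard $y=2$ that resets $y$. It adds $(2,2)$ to both positions.
- A **renewal** passes through two private locations. Two unguarded transitions reset the first and then the second clock of the old pair. They are followed by one or more *exits* to a common target of the opposite orientation. Each exit resets $y$. Its guard requires $y\ge6$ and requires the values of the two renewed clocks to lie in a zone $\Gamma$, where $\Gamma\subseteq K\cap\Sigma_\gamma$ for some $\gamma$. A *rigid* renewal requires $y=6$ instead of $y\ge 6$.

To leave a renewal at $y=d$ with clock values $c\in\Gamma$, the two resets must occur at $y=d-c_1$ and $y=d-c_2$. Hence a zone with young projection $B$ is mapped to
$$\mathit{Ren}(B,\Gamma)=\{(b+(d,d),\,c)\mid b\in B,\ c\in\Gamma,\ d\ge\max(6,c_1)\},$$
with $d=6$ in the rigid case. For non-rigid renewals, this formula gives
$$\mathit{Ren}(K,K)=F,\qquad \mathit{Ren}(K_\beta,K\cap\Sigma_\gamma)\subseteq U_{\beta\gamma}.\tag{1}$$
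Rigid renewals give subsets of these sets.

Let $\mathcal M$ be a deterministic two-counter machine that starts with zero counters and decrements only positive counters. Whether such a machine halts is undecidable [15]. The automaton $A_{\mathcal M}$ has four parts. Its *main* locations are all locations except those of the initial chains, the seeds, and the private locations of renewals.

**Initialisation.** For each orientation, a chain of five unguarded transitions leaves the initial location. It resets the two old clocks, the two young clocks and $y$, in this order. The resulting zone is $a_1\ge a_2\ge b_1\ge b_2\ge0$. From the end of the chain, nine filters with the masks as guards lead to every main location of that orientation.

**Supply.** Fix one orientation. For each $r\in\{0,1,2,3\}$, two filters lead from the end of its chain to a *seed* location. Their guards are $\{(8,8)\}\times C_r$ and $\{(8,8)\}\times C_{r+1}$. An unguarded filter leads from this seed to a location $u_r$.

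For each $s\in\{0,1,2,3\}$, a rigid renewal with exits $C_s$ and $C_{s+1}$ leads from $u_r$ to a location $v_{r,s}$. Every $u_r$ and every $v_{r,s}$ has a tick.

**Machine.** This part has the orientation of the $v_{r,s}$. It has *control* locations, each intended for blocks of one type. Every state of $\mathcal M$ is a control location of type $(0,0)$. Counter values $n_1,n_2$ are represented by the block $D_i\times D_j$ with
$$i=16+8n_1+4n_2,\qquad j=4n_2.$$
A filter with guard $D_{16}\times D_0$ leads from $v_{0,0}$ to the initial state of $\mathcal M$.

On the block representing $n_1,n_2$ we have
$$a_2-b_2\in[7+4n_1,\ 9+4n_1],\qquad b_2\in[2+2n_2,\ 3+2n_2].$$
So the filters $a_2-b_2\le9$ and $a_2-b_2\ge11$ test whether $n_1=0$, and the filters $b_2\le3$ and $b_2\ge4$ test whether $n_2=0$. Each passes such a block entirely or not at all.

An increment or decrement is a sequence of eight *moves* through fresh control locations, each changing $i$ or $j$ by one. Throughout, $i\ge j+12$ and $j\ge0$.

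Consider a move from control location $e$ to $e'$ that changes $i$ to $i'=i\pm1$. Write $D_{i'}=C\cup C'$, where $C$ is the cell shared with $D_i$. Let $(r,s)$ be the type of $D_{i'}\times D_j$. The move uses a fresh *meeting* location $m$ and four filters:

| Filter | Guard |
|---|---|
| $e\to m$ | $a$ lies in the strip of $C$ |
| $v_{r,s}\to m$ | $a$ lies in the strip of $C'$ |
| $m\to e'$ | $b$ lies in the strip of $C_j$ |
| $m\to e'$ | $b$ lies in the strip of $C_{j+1}$ |

These guards depend only on the types. A move that changes $j$ is symmetric.

The *trace* of $\mathcal M$ is the sequence of control locations and blocks obtained by following its run through these tests and moves.

**Flooding.** Let $h$ be the halting state. Three non-rigid renewals form a path $h\to f_1\to f_2\to f_3$. Each has the three exits $K\cap\Sigma_1$, $K\cap\Sigma_2$ and $K\cap\Sigma_3$. The locations $f_2$ and $f_3$ have opposite orientations. Each of them has an unguarded filter to every other main location of its orientation.

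### 4.3 Correctness of the simulation

We first account for merge steps inside renewals.

**Lemma 3 (renewals).** Under Mrg, a zone stored at the second private location of a renewal has the successors $\mathit{Ren}(B,\Gamma)$, one for each exit $\Gamma$. The set $B$ arises from young projections of zones stored at the source by repeatedly taking convex unions of two sets. Every such young projection is eventually contained in one of these sets $B$.

*Proof.* Since $\mathit{Post}$ distributes over unions, each zone at a private location is the image of a union of zones stored at the source. The position of the untouched pair does not change before the exit. The projection $B$ of the zone onto that position is therefore the union of their young projections. A merge step forms a convex union of two such projections. Finally, $\mathit{Ren}$ distributes over unions in $B$. The last claim follows from Lemma 1(2). ∎

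**Lemma 4 (masks persist).** From layer 6 on, Mrg stores at each main location the nine masks and otherwise only wide zones. Every successor arriving there is contained in a mask or in $F$.

*Proof.* The masks arrive in layer 6, before any other zone reaches a main location. By Lemma 2(3), they are not merged with each other. We continue by induction on layers.

Zones coming from seeds lie in $F$. Filters between main locations, and ticks, map each mask into itself and $F$ into itself. At the source of a renewal, every young projection is some $K_\beta$ or a subset of $K$. By Lemma 2(2), convex unions preserve this property. Lemma 3 and (1) then place each resulting successor in a mask or in $F$.

Successors contained in a mask are discarded, so those that are kept are wide. They cannot be merged with masks, and merging two wide zones gives a wide zone. ∎

The same argument shows that a filter, tick or renewal whose source stores only masks produces no wide zone.

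**Lemma 5 (simulation).** As long as $f_2$ stores no wide zone, the only wide zones that Mrg stores at the supply and control locations are:

1. at $u_r$, the zones $\{(8+2n,8+2n)\}\times D_{r+4n}$ with $n\ge0$;
2. at $v_{r,s}$, the blocks $D_i\times D_j$ of type $(r,s)$ with $\lfloor i/4\rfloor\ge\lfloor j/4\rfloor+3$;
3. at a control location, the blocks paired with it in the trace of $\mathcal M$.

If $f_2$ never stores a wide zone, then each of these zones is eventually stored.

*Proof.* Under the hypothesis, $f_3$ also stores only masks, so the flooding filters contribute nothing. We determine what each connection produces. The first claim then follows by induction on layers, and the second by induction along the ticks and the trace.

At each location considered below, every arriving wide zone lies in one member of a family of pairwise disjoint compact sets. This family consists of the zones in item 1, or of the blocks of one type. Zones in different members can neither contain nor be merged with each other. By Lemma 4, the masks only discard zones that are not wide.

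*Supply.* The two zones at a seed arrive together and merge into $\{(8,8)\}\times D_r$. The tick at $u_r$ generates the other zones in item 1.

The young projections at $u_r$ are the sets $K_\beta$ and $D_{r+4n}$. By Lemma 2, no two of them have a convex union. By Lemma 3, the rigid renewal delivers $D_{r+4n+12}\times C_s$ and $D_{r+4n+12}\times C_{s+1}$ in the same layer. Both are wide, and they merge into a block. The tick at $v_{r,s}$ adds $4$ to both indices, which gives exactly the blocks in item 2.

*Start and tests.* These filters select the correct blocks by construction.

*Moves.* Use the notation of the construction. Location $m$ receives $C'\times D_j$ for every supplied block $D_{i'}\times D_j$ of the relevant type. It receives the other half $C\times D_j$ exactly when $e$ has stored $D_i\times D_j$. Both halves are wide. Whichever arrives first remains stored, and they merge once both have arrived. Every block of the trace is among the supplied blocks, since its first index exceeds its second by at least $12$.

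The filters from $m$ to $e'$ cut an unmerged half into products of two cells. These are not wide, so they are discarded. They cut a merged block into $D_{i'}\times C_j$ and $D_{i'}\times C_{j+1}$. These two zones are wide and arrive together, so they merge into $D_{i'}\times D_j$ at $e'$. Thus the move transfers exactly the blocks prescribed by the trace. ∎

**Theorem 3 (undecidability).** From a two-counter machine $\mathcal M$ one can compute a parameter-free TA $A_{\mathcal M}$, with five clocks and diagonal guards, such that:

1. Inc and DInc stop with at most nine zones per location.
2. Mrg stops if and only if $\mathcal M$ halts.
3. If $\mathcal M$ halts after $t$ steps, then Mrg stores at least $t$ states at some point.

Hence termination of Mrg is undecidable on these automata. No computable function of their size bounds the number of states stored during a terminating run.

*Proof.* (1) Without merging, each zone leaving a seed is contained in a mask. Filters, ticks and renewals map masks into masks. So the main locations store only their masks, and the private locations store only the images of those masks. Each seed stores two zones, and each location of an initial chain stores one.

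(2) Suppose that $\mathcal M$ does not halt. For $f_2$ to store a first wide zone, $h$ must have stored one earlier, which Lemma 5 excludes. The lemma therefore applies forever. Infinitely many zones are stored at $u_0$, and Mrg does not stop.

Suppose that $\mathcal M$ halts. Until $f_2$ stores a wide zone, the only wide zone that $h$ can store is the last block $D_i\times D_j$ of the trace. This block is eventually stored. Otherwise $f_2$ would never store a wide zone, contradicting the last claim of Lemma 5.

By Lemmas 2 and 3, location $f_1$ then receives the three wide zones $\mathit{Ren}(D_j,K\cap\Sigma_\gamma)$ together. They are the intersections of the convex set $\mathit{Ren}(D_j,K)$ with three consecutive strips. Every order of merges therefore ends with this set, whose young projection is $K$. In the same way, $f_2$ comes to store $\mathit{Ren}(K,K)=F$. From then on, $F$ is the only wide zone at $f_2$, and so $f_3$ comes to store $F$ as well.

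The flooding filters now place $F$ at every main location. By Lemma 4, all later successors at main locations are discarded. Every cycle of the automaton passes through a main location, so Mrg stops.

(3) When $h$ first stores a wide zone, all blocks of the trace are still stored at their control locations. A halting run does not repeat a configuration, so these include $t$ distinct states. A computable bound on the number of stored states would bound $t$, and would thereby decide halting. ∎

*Remark 3.* Unbounded clocks are necessary here. A parameter-free automaton with bounded clocks has a finite canonical graph, so Mrg stops on it by Thm. 1.

## 5 A Safe Variant of Merging

All the constructions above exploit successors that are covered by several zones but by no single one. Detecting such successors restores the comparison with inclusion.

**Definition 6 (merging with a union test).** The exploration $\mathrm{Mrg}^{\cup}$ examines the successors in a layer one at a time. It discards a successor if it is contained in the union of the stored zones and the successors already kept. It applies arbitrary merge steps between layers.

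**Theorem 4 (comparison with inclusion).** On every PTG, $\mathrm{Mrg}^{\cup}$ keeps at most as many successors as Inc in each layer. In particular, it stops no later than Inc and never stores more states.

*Proof.* Lemma 1(1) holds for $\mathrm{Mrg}^{\cup}$ by the same induction. A successor kept in layer $i+1$ is thus a union of canonical zones of paths of length at most $i+1$. At least one of them, say $Z$, is not covered when the successor is examined. In particular $Z\not\subseteq R_i$, so its path has length $i+1$.

Let $Z_0,\dots,Z_{i+1}=Z$ be the zones along this path. If $Z_j\subseteq R_{j-1}$ held for some $j\ge1$, following the rest of the path would give $Z\subseteq R_i$. In layer $j$, Inc discards only subsets of $R_{j-1}$. By induction on $j$, it therefore keeps each $Z_j$ in layer $j$, and keeps $Z$ in layer $i+1$.

Assign $Z$ to the successor. Once this successor is kept, $Z$ is covered and cannot be assigned again. The assignment is therefore injective. ∎

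*Remark 4.* The final set need not be closed, because a successor may be spread over several zones. Its union is the reachable state space, which no move leaves. Backward propagation can therefore be run on that union, with one winning set per location. Thm. 4 counts symbolic states only and does not bound the cost of the union tests or of the propagation.

## 6 Conclusion

On-the-fly merging preserves the reachable valuations, but it does not inherit the size or the termination of inclusion checking. On finite zone graphs its worst-case overhead is exponential. On infinite ones, a single merge step can rule out termination under every further convex abstraction. Without extrapolation, termination of exhaustive merging is undecidable already for five-clock timed automata with diagonal guards. These are worst-case results, compatible with the gains measured in [4, 9]. A union-based inclusion test restores the expected bound on the number of states.

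Three questions remain open. First, two clocks suffice for divergence, while our undecidability proof uses five. The status of parameter-free automata with two, three or four clocks is unknown. Second, the proof relies on diagonal guards to separate adjacent cells, and we do not know whether they can be avoided. Finally, it would be useful to have a test cheaper than union inclusion that still guarantees termination whenever inclusion terminates.
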